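\documentclass{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm,hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\Co}{\mathcal{C}}
\newcommand{\Hi}{\mathbb{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Dv}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\vel}{\mathsf{v}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{asump}[thm]{Assumption}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{rk}[thm]{Remark}
\newtheorem{lem}{Lemma}

\begin{document}
\begin{frontmatter}

\title{Riemannian MCMC for Infinite-Dimensional Inverse Problems:\\
Acceptance and Mixing Uniformly in Mesh and Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The geometric Hamiltonian Monte Carlo method of Beskos, Girolami, Lan, Farrell
and Stuart is well-defined on a Hilbert space and preserves the posterior. It
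is driven by simplified dynamics and carries no guarantee on acceptance or
mixing; the use of the full Riemannian dynamics was left open. We solve this
problem for smooth metrics, including the Fisher metric. We construct an
integrator of the full dynamics on the Hilbert space, compute the
Radon-Nikodym derivative it induces, and obtain a reversible algorithm. A
trajectory of length $\tau$ with step-size $\eps$ is rejected with mean
probability at most $c\,\tau\eps^2$. For the Fisher metric and a non-degenerate
forward map, $c$ is independent of both the mesh and the noise level. If the
set on which the posterior concentrates is connected, the mixing time from a
warm start, at any fixed step-size, is also bounded independently of mesh and
noise. This set may be curved, and no convexity is assumed. Under global bounds
on the forward map the convergence rate is algebraic. We verify these bounds
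for a semilinear elliptic inverse problem.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $u$ be an unknown element of a separable Hilbert space
$(\Hi,\ip{\cdot}{\cdot},|\cdot|)$, with prior $\mu_0=\mathcal N(0,\Co)$ for an
injective trace-class covariance $\Co$. We wish to sample a posterior
\begin{equation*}
\frac{d\mu}{d\mu_0}(u)=\frac1Z\,\exp\{-\Phi(u)\}\ .
\end{equation*}
The principal example comes from data $y\in\mathbb R^m$ equal to $\G(u)$ plus
$\mathcal N(0,\Sigma)$ noise, with $\G$ the forward map of a PDE. Then
$\Phi(u)=\frac12|y-\G(u)|^2_\Sigma$, where we write
$\ip{\cdot}{\cdot}_A=\ip{\cdot}{A^{-1}\cdot}$. Sampling becomes hard in two
limits. Under mesh-refinement the dimension of the discretized unknown grows.
As $\Sigma\to0$ the posterior collapses onto the set $\{\G=y\}$, which is
usually curved.

The first limit is addressed by algorithms defined directly on $\Hi$, such as
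the preconditioned Crank-Nicolson method (pCN) \cite{cotter13} and Hilbert
space Hamiltonian Monte Carlo ($\infty$-HMC) \cite{beskos11}. The second calls
for a position-dependent metric, as in \cite{girolami11}. Beskos et al.\
\cite{beskos17} combine the two ideas in their algorithm $\infty$-mHMC. Their
main theorem computes the change of measure induced by its integrator and
shows that the chain preserves $\mu$. The underlying dynamics omit the
derivatives of the metric and do not in general preserve $\mu$. As noted in
\cite{beskos17}, a small step-size therefore gives no guarantee that a long
trajectory is accepted, and an infinite-dimensional method based on the full
Riemannian dynamics is left for future work. Glatt-Holtz, Krometis and Mondaini
\cite{glatt23} extend that theorem to general forces and velocity laws. Their
forces depend on the position alone, so the Christoffel terms are not covered.

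Dimension-independent spectral gaps at a fixed noise level are known for pCN
\cite{hairer14}. Rudolf and Sprungk \cite{rudolf18} obtain a gap for a version
with a constant metric, after restricting the target to a set of mass
arbitrarily close to one. In \cite{rudolf22} they prove noise-independent gaps
for Gaussian targets, and noise-independent acceptance rates and jump distances
for targets concentrating on a point or a linear manifold; they leave
non-linear manifolds open. Closest to our work are Au, Graham and Thiery
\cite{au23}, who lift the posterior to a manifold in the space of parameter and
noise and run constrained HMC on it, and Graham, Thiery and Beskos
\cite{graham22}, who integrate the Gaussian part of constrained dynamics
exactly. These two papers work in finite dimensions, and their evidence for
robust efficiency on non-linear problems is numerical.

We make three contributions. First, we prove the conclusions of the main
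theorem of \cite{beskos17} for an integrator of the full Riemannian dynamics on
$\Hi$, and add a bound $c\,\tau\eps^2$ on the mean rejection probability, valid
for every trajectory length $\tau$ (Theorem~\ref{th:main}). It follows that the
Riemannian flow exists globally almost surely and preserves the target
(Corollary~\ref{cor:flow}). Second, for the Fisher metric we show that the
constant $c$ stays bounded as the noise vanishes. Third, we bound the mixing
time from a warm start uniformly in mesh and noise (Theorem~\ref{th:mix}). To
our knowledge this is the first such bound for function-space posteriors
concentrating on a curved set. Our assumptions on the metric are stronger than
those of \cite{beskos17}, since we must differentiate it. For smooth forward
maps they cover both metrics recommended there.

Section~\ref{sec:review} recalls $\infty$-mHMC. Section~\ref{sec:riem} defines
the new algorithm and states the results. Section~\ref{sec:ex} contains
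examples and Section~\ref{sec:concl} a discussion. Proofs are in the Appendix.

\section{(Simplified) Geometric MCMC on Hilbert Spaces}\label{sec:review}

For a step-size $\eps\in(0,\pi/2]$ we set
\begin{equation*}
\rho=\cos\eps,\quad s=\sin\eps,\quad a=\tan(\eps/2),\quad\text{so that}\quad
as=1-\rho,\quad \frac as=\frac{1+a^2}{2}\ .
\end{equation*}
The pCN proposal is $u'=\rho u+sw$ with $w\sim\mu_0$. For $u\sim\mu_0$, the law
$\nu_0$ of $(u,u')$ is symmetric.

We consider metrics $K(u)^{-1}=\Co^{-1}+F(u)$, with $F(u)$ bounded,
self-adjoint and non-negative on $\Hi$. (Our $\Hi$ plays the role of the space
$\Hi^\ell$ on which $\G$ is differentiable in \cite{beskos17}.) More precisely,
\begin{equation*}
\Pi=(\Id+\Co F)^{-1},\quad K=\Pi\,\Co,\quad
V=\tfrac12\log\det(\Id+\Co F),\quad U=\Phi+V\ ,
\end{equation*}
with $\det$ the Fredholm determinant. We have $0\le K\le\Co$ and
$\Pi=\Id-KF$, and $F\Pi$ is self-adjoint. Derivatives of scalar functions are
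identified with gradients. Functions of one point shown without an argument are
evaluated at $u$. The target on the phase-space is
\begin{equation*}
S(du,dv)=\mu(du)\,\mathcal N(0,K(u))(dv)\ .
\end{equation*}

The algorithm $\infty$-mHMC discretizes
$d^2u/dt^2=-K\{\Co^{-1}u+D\Phi\}$ by alternating rotations of $(u,v)$ with
shifts of $v$ that depend only on $u$. Its main theorem
\cite[Subsection~3.3]{beskos17} states that the image of $S$ after $I$ steps
has an explicit density $e^{\Delta H}$ with respect to $S$, that $\Delta H$ is
formally a change of energy, and that accepting with probability
$1\wedge e^{-\Delta H}$ preserves $\mu$. The proof rests on the Cameron-Martin
formula.

The full dynamics \cite{girolami11,lan15} correspond to the formal energy
\begin{equation}\label{eq:H}
H(u,v)=U(u)+\tfrac12|u|^2_\Co+\tfrac12|v|^2_{K(u)}\ .
\end{equation}
Let $F^\sharp(u;v)$ be the gradient of $\ip{v}{F(\cdot)v}$ at $u$, and put
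$b(u)=\Pi u+K\,DU$. The dynamics are
\begin{equation}\label{eq:flow}
\frac{du}{dt}=v\ ,\qquad
\frac{dv}{dt}=-b(u)-K\big\{DF[v]\,v-\tfrac12F^\sharp(u;v)\big\}\ .
\end{equation}
The last term contains the Christoffel symbols. It is quadratic in $v$, so the
Cameron-Martin formula no longer suffices.

\section{Riemannian Metropolis-Hastings Algorithms}\label{sec:riem}

To express uniformity we consider a family of problems with a common prior,
indexed by $\theta$ in a compact metric space $\Theta$. Typically
$\theta=(N,\sigma)$, with resolution $N\in\{N_0,N_0+1,\dots,\infty\}$ and noise
level $\sigma\in[0,1]$. We usually suppress $\theta$. The letter $c$ denotes
positive finite constants that are independent of $\theta$ and may change from
one occurrence to the next.

A family of maps $f_\theta$ on $\Hi$ is called \emph{$k$-tame} if, for
$0\le j\le k$, the Fr\'echet derivative $D^jf_\theta(u)$ exists, is jointly
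continuous in $(\theta,u)$ and has norm at most $ce^{c|u|}$. We work under
either of two assumptions. Each specifies a symmetric function $\Dv(u,u')$
that agrees to second order with $\frac12\ip{\delta}{F\delta}$. Here and below,
$\delta=u'-u$.

\begin{asump}[General metric]\label{as:A}
The families $\Phi_\theta\ge0$ and $F_\theta$ are $3$-tame. We set
$\Theta_+=\Theta$ and
$$\Dv(u,u')=\tfrac14\ip{\delta}{(F(u)+F(u'))\,\delta}\ .$$
\end{asump}

\begin{asump}[Fisher metric, arbitrarily small noise]\label{as:B}
The family $\G_\theta:\Hi\to\mathbb R^m$ is $4$-tame, and $y_\theta$ and
$\Sigma_\theta\ge0$ are continuous in $\theta$. For all $\theta\in\Theta$, the
matrix $\Gamma(u)=\Sigma+D\G\,\Co\,D\G^*$ satisfies
$\|\Gamma(u)^{-1}\|\le ce^{c|u|}$, and the set
$$\M_\theta=\{(u,\eta)\in\Hi\times\mathbb R^m:\ \G(u)+\Sigma^{1/2}\eta=y\}$$
is non-empty. For $\theta\in\Theta_+=\{\theta:\Sigma_\theta>0\}$ we set
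$$\Phi=\tfrac12|y-\G|^2_\Sigma,\qquad F=D\G^*\Sigma^{-1}D\G,\qquad
\Dv(u,u')=\tfrac12|\G(u')-\G(u)|^2_\Sigma\ .$$
\end{asump}

The algorithm is run for $\theta\in\Theta_+$; the other parameters describe
small-noise limits. If $\Sigma>0$ is fixed, the conditions on $\Gamma$ and
$\M_\theta$ hold automatically. In that case a $4$-tame forward map also gives
Assumption~\ref{as:A} for both the Fisher and the truncated Fisher metric of
\cite{beskos17}. The set $\M_\theta$ is the lifted manifold of \cite{au23}.

\subsection{A Variational Integrator}

We approximate the action of \eqref{eq:flow} over one step by the formal
expression
\begin{equation*}
\mathcal L(u,u')=\frac{\rho|u|_\Co^2+\rho|u'|_\Co^2-2\ip{u}{u'}_\Co}{2s}
+\frac{\Dv(u,u')}{s}-a\{U(u)+U(u')\}\ ,
\end{equation*}
whose first term is the exact action of the rotation. Following
\cite{marsden01}, we take $-D_1\mathcal L$ and $D_2\mathcal L$ as the initial
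and final momenta. Under Assumption~\ref{as:B}, $\Dv$ is the Kullback-Leibler
divergence between the laws of the data; divergences are viewed as discrete
Lagrangians in \cite{leok17}. Although $\mathcal L$ is only formal, the
resulting equations make sense on $\Hi$. Define
\begin{equation}\label{eq:vel}
\begin{gathered}
e(u,u')=-D_1\Dv(u,u')-F\delta\ ,\qquad E(u,u')=K\,e(u,u')\ ,\\
\vel(u,u')=s^{-1}\{\delta+E(u,u')\}+a\,b(u)\ .
\end{gathered}
\end{equation}
One step $(u,v)\mapsto(u',v')$ is then given by
\begin{equation}\label{eq:step}
\vel(u,u')=v\ ,\qquad v'=-\vel(u',u)\ .
\end{equation}
We solve the first equation by the iteration
\begin{equation}\label{eq:iter}
x_0=u+s\{v-a\,b(u)\}\ ,\qquad x_{k+1}=x_0-E(u,x_k)\ .
\end{equation}
If $|x_{k+2}-x_{k+1}|\le\frac12|x_{k+1}-x_k|$ for all $k\ge0$, we denote the
limit by $\Lambda(u,v)$. Otherwise $\Lambda(u,v)$ is undefined. We treat the
limit as computed exactly.

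As in \cite{zappa18,lelievre19}, each step is checked by solving backwards. Put
\begin{gather*}
\mathcal J(u,u')=|\det(\Id-\Co\,D_2D_1\Dv(u,u'))|\ ,\\
\mathcal A=\{(u,u'):\ \mathcal J(u,u')\ne0,\ \
\Lambda(u,\vel(u,u'))=u',\ \ \Lambda(u',\vel(u',u))=u\}\ .
\end{gather*}
The step from $z=(u,v)$ \emph{succeeds} if $u'=\Lambda(u,v)$ is defined and
$(u,u')\in\mathcal A$. We then write $\Psi_\eps(z)=(u',v')$. Let $\mathcal Z_I$
be the set of $z_0$ from which $I$ consecutive steps succeed, and put
$z_i=(u_i,v_i)=\Psi_\eps^i(z_0)$. All these sets and maps are Borel.

\subsection{$\infty$-RHMC}

With $h=e(u,u')/s+a\,DU$, define
\begin{equation}\label{eq:W}
\begin{aligned}
W(u,u')={}&\big\{U+\tfrac as\ip{DU}{\delta}\big\}
+s^{-2}\big\{\tfrac12\ip{\delta}{F\delta}+\ip{e}{\delta}\big\}\\
&+\big\{\tfrac12\ip{h}{Kh}+a\ip{h}{\Pi u}-\tfrac{a^2}2\ip{u}{F\Pi u}\big\}\ .
\end{aligned}
\end{equation}
This function is finite on all of $\Hi\times\Hi$. For $z_0\in\mathcal Z_I$ put
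\begin{equation*}
\Delta H(z_0)=\sum_{i=1}^I\big\{W(u_i,u_{i-1})-W(u_{i-1},u_i)\big\}\ .
\end{equation*}
We call the following method $\infty$-RHMC, with `R' for `Riemannian'.

\begin{alg}[One Markov step of $\infty$-RHMC]\label{alg}\mbox{}
\begin{enumerate}
\item Given $u$, draw $v\sim\mathcal N(0,K(u))$ and attempt $I$ steps
\eqref{eq:step}. If one of them fails, remain at $u$.
\item Otherwise move to $u_I$ with probability $1\wedge e^{-\Delta H(u,v)}$.
\end{enumerate}
\end{alg}

\begin{thm}\label{th:main}
Let Assumption~\ref{as:A} or \ref{as:B} hold. For all $\theta\in\Theta_+$,
$\eps\in(0,\pi/2]$ and $I\ge1$:
\begin{itemize}
\item[(i)] The image $S^{(I)}$ of $S|_{\mathcal Z_I}$ under $\Psi_\eps^I$ is
equivalent to $S|_{\Psi_\eps^I(\mathcal Z_I)}$, and
$$\frac{dS^{(I)}}{dS}(z_I)=\exp\{\Delta H(z_0)\}\ .$$
\item[(ii)] If $\dim\Hi<\infty$, then $\Delta H(z_0)=H(z_I)-H(z_0)$ for the
Riemannian energy \eqref{eq:H}.
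\item[(iii)] Algorithm~\ref{alg} is reversible with respect to $\mu$.
\item[(iv)] The mean rejection probability, failed steps included, satisfies
$$1-\int_{\mathcal Z_I}\big(1\wedge e^{-\Delta H}\big)\,dS\ \le\
c\,\tau\,\eps^2\ ,\qquad \tau=I\eps\ ,$$
with $c$ independent of $\theta$, $\eps$ and $I$.
\end{itemize}
\end{thm}
\begin{proof} See \ref{app:main}. \end{proof}

\begin{cor}\label{cor:flow}
Under the same assumptions, \eqref{eq:flow} has a solution $z(t)$ for all
$t\ge0$ from $S$-almost every initial point. The flow preserves $S$, and
$\Psi_{\tau/I}^I(z(0))\to z(\tau)$ almost surely as $I\to\infty$, for every
$\tau>0$.
\end{cor}
\begin{proof} See \ref{app:flow}. \end{proof}

\begin{rk}
For $F=0$ we recover $\infty$-HMC, with kicks of length $a$ in place of
$\eps/2$. Under Assumption~\ref{as:B}, \eqref{eq:step} is essentially the
constrained integrator of \cite{graham22} on the manifold of \cite{au23},
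written in the variable $u$. In this case \eqref{eq:B1} below shows that each
iteration of \eqref{eq:iter} costs one forward solve, and \eqref{eq:B2} shows
that $\Delta H=0$ when $\G$ is linear.
\end{rk}

\subsection{Mixing Uniformly in Mesh and Noise}

Fix any $\eps\in(0,\pi/2]$. At each iteration draw $I$ independently from a
fixed law with $\mathbb P[I=1]>0$; the experiments in \cite{beskos17} randomize
$I$ in this way. Let $P$ be the resulting transition kernel. Constants may now
depend on $\eps$ and on $\mathbb P[I=1]$. For $\Omega\subset\Hi$, let
$P_\Omega$ be the kernel that also rejects proposals outside $\Omega$. It is
reversible with respect to $\mu(\,\cdot\,|\,\Omega)$.

\begin{thm}\label{th:mix}
Let Assumption~\ref{as:A} hold, or let Assumption~\ref{as:B} hold with
$\M_\theta$ connected for every $\theta\in\Theta$. For each $\kappa\in(0,1)$
there is $\lambda>0$ such that, for all $\theta\in\Theta_+$:
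\begin{itemize}
\item[(i)] There is a set $\Omega$ with $\mu(\Omega)\ge1-\kappa$ such that
$P_\Omega$ has norm at most $1-\lambda$ on the mean-zero functions in
$L^2(\mu(\,\cdot\,|\,\Omega))$.
\item[(ii)] For every initial law $\nu\ll\mu$ and all $n\ge1$, the unrestricted
chain satisfies
$$\|\nu P^n-\mu\|_{\rm TV}\le\Big\|\frac{d\nu}{d\mu}\Big\|_{L^2(\mu)}
\big\{(1-\lambda)^n+\sqrt\kappa\big\}\ .$$
\item[(iii)] Suppose that, in Assumption~\ref{as:B}, $\Gamma^{-1}$ and $D^j\G$,
$1\le j\le4$, are bounded uniformly in $(\theta,u)$. Then every $\M_\theta$ is
automatically non-empty and connected, one can take $\lambda=\kappa^c/c$, and
$$\|\nu P^n-\mu\|_{\rm TV}\le c\,
\Big\|\frac{d\nu}{d\mu}\Big\|_{L^2(\mu)}\,n^{-1/c}\ .$$
\end{itemize}
\end{thm}
\begin{proof} See \ref{app:mix}. \end{proof}

Thus the number of iterations needed for a given accuracy, from a warm start,
is bounded independently of mesh and noise.

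\begin{rk}
For $\Sigma>0$ the set $\M_\theta$ is a graph over $\Hi$, so it is connected.
For $\Sigma=0$ the hypothesis says that $\{\G=y\}$ is connected. Given one
point of a limiting manifold, Lemma~\ref{lem:chart} provides initial laws that
are uniformly warm for nearby $\theta$: draw a Gaussian on the tangent space,
conditioned on a small ball, and project onto $\M_\theta$.
\end{rk}

\section{Examples}\label{sec:ex}

\subsection{A Semilinear Elliptic Problem}

Let $\mathsf D\subset\mathbb R^d$, $d\le3$, be a smooth bounded domain. Let
$f\in C^4(\mathbb R)$ be non-decreasing, with bounded derivatives of orders one
to four. We infer the source $u$ in
$$-\Delta p+f(p)=u\ \text{ in }\mathsf D\ ,\qquad
p=0\ \text{ on }\partial\mathsf D\ ,$$
from $\G(u)=(p(\mathbf x_k))_{k\le m}$ at distinct interior points, with
$\Sigma=\sigma^2\Id$. The prior is any non-degenerate centred Gaussian on
$L^2(\mathsf D)$, with eigenpairs $(\lambda_j^2,\phi_j)$. Choose weights
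$w_j\uparrow\infty$ with $\sum w_j\lambda_j^2<\infty$, and let $\Hi$ have the
norm $(\sum w_ju_j^2)^{1/2}$. Put $\G_N=\G\circ\mathsf P_N$, where
$\mathsf P_N$ projects onto the first $N$ modes.

The operators $(-\Delta+f'(p))^{-1}:L^2\to H^2\subset C(\overline{\mathsf D})$
are bounded uniformly in $p$. Differentiating the PDE therefore shows that $\G$
has bounded continuous derivatives of orders one to four on $L^2$. Since
$\mathsf P_N$ converges in operator norm to the embedding $\Hi\subset L^2$, the
family $\G_N$ is $4$-tame, with the same derivatives uniformly bounded.

For a unit vector $\xi\in\mathbb R^m$, the $L^2$-gradient $g$ of $\xi\cdot\G$
satisfies
$$g+(-\Delta)^{-1}\{f'(p)g\}=\textstyle\sum_k\xi_k\,\mathsf g_k\ ,$$
where $\mathsf g_k\in L^2$ is the Green function with pole $\mathbf x_k$. The
functions $f'(p)g$ are bounded in $L^2$, $(-\Delta)^{-1}$ is compact, and the
$\mathsf g_k$ are linearly independent. So, as $u$ and $\xi$ vary, $g$ stays in
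a compact subset of $L^2\setminus\{0\}$. Hence there is $N_0$ such that
$\sum_{j\le N}\lambda_j^2\ip{g}{\phi_j}_{L^2}^2\ge1/c$ for $N\ge N_0$, which
gives $\Gamma\ge\Id/c$. Theorems~\ref{th:main} and \ref{th:mix}, including part
(iii), therefore hold uniformly over $N\ge N_0$ and $\sigma\in(0,1]$. The
non-linearity need not be small.

\subsection{Comparison with the Simplified Dynamics}

Let $\G(u)=u_2-\sin u_1$ in the eigenbasis of $\Co$, with $y=0$ and
$\Sigma=\sigma^2$. Theorem~\ref{th:mix}(iii) applies. In contrast, the mean
acceptance probability of $\infty$-mMALA, the one-step version of
$\infty$-mHMC, tends to zero with $\sigma$ at every fixed step-size.

Indeed, by the identities in \ref{app:prelim}, its proposal is
$\mathcal N(\rho u+saY(D\G\,u-\G),\,s^2K)$, with $Y=\Co D\G^*\Gamma^{-1}$. This
law is continuous in $(\sigma,u)$ up to $\sigma=0$. At $\sigma=0$ the pair
$(u_1',u_2')$ has a density on a straight line, which meets the sine curve in a
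countable set. The posteriors are tight, so in stationarity
$\mathbb P[\,|\G(u')|\le\sqrt\sigma\,]\to0$. The law of accepted proposals is
dominated by $\mu$, and $\mu\{|\G|>\sqrt\sigma\}\to0$. The claim follows.

\subsection{The Rate Cannot Be Geometric in General}

Take $\Hi=\mathbb R$, $\Co=1$, $\G=\sin$, $y=0$ and $\Sigma=1/4$. For
$u\in A_j=[2\pi j-\frac12,2\pi j+\frac12]$, formula \eqref{eq:B1} gives
$|x_{k+1}-x_k|\ge\frac34|x_k-x_{k-1}|-2$, where $x_{-1}=u$. A successful step
thus needs $|x_0-u|\le14$. Since $b(u)\ge u/5-c$, this has probability at most
$ce^{-j^2/c}$, whereas $\mu(A_j)\ge e^{-cj^2}$. For
$d\nu/d\mu=1+\mathbf 1_{A_j}-\mu(A_j)\le2$ and large $j$ we get
$$\nu P^n(A_j)-\mu(A_j)\ge\mu(A_j)\big\{(1-ce^{-j^2/c})^n-\mu(A_j)\big\}\ .$$
For large $n$, taking $j$ of order $\sqrt{\log n}$ makes this at least
$n^{-c}$. So, for this algorithm, the rate in Theorem~\ref{th:mix}(iii) is
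optimal up to the value of the exponent.

\section{Conclusion and Discussion}\label{sec:concl}

The full Riemannian dynamics give a well-defined, reversible algorithm on
Hilbert space. Its acceptance probability tends to one with the step-size, for
trajectories of any length. With the Fisher metric, the bounds on acceptance
and mixing survive mesh-refinement and vanishing noise simultaneously.

Several questions remain. Our constants are not explicit, and they depend on
the number $m$ of observations. The mixing bound needs a warm start and uses
only one-step proposals, so it does not measure the gain from long
trajectories. We have not analysed the effect of stopping \eqref{eq:iter} at a
finite tolerance. Finally, \cite{beskos17} allows Hilbert-Schmidt perturbations
of the prior metric. Ours are trace-class, and the larger class would require a
renormalization of $V$.

\newpage
\begin{center}{\Large\bf Appendix: Proofs}\end{center}
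\appendix

\section{Properties of the Integrator}\label{app:prelim}

We first show that $\Sigma^{-1}$ cancels from the algorithm under
Assumption~\ref{as:B}. Put
\begin{gather*}
r=y-\G(u),\qquad r'=y-\G(u'),\qquad
\mathcal R=\G(u')-\G(u)-D\G\,\delta,\\
\zeta=\mathcal R/s-ar,\qquad Y=\Co D\G^*\Gamma^{-1},\qquad
V^\circ=\tfrac12\log\det\Gamma=V+\tfrac12\log\det\Sigma\ .
\end{gather*}
The Woodbury formula gives $\Pi=\Id-Y D\G$, and hence
$$KD\G^*\Sigma^{-1}=Y,\qquad \Sigma^{-1}D\G\,\Pi=\Gamma^{-1}D\G,\qquad
\Sigma^{-1}D\G\,Y=\Sigma^{-1}-\Gamma^{-1}.$$
Since $e=D\G^*\Sigma^{-1}\mathcal R$ and $D\Phi=-D\G^*\Sigma^{-1}r$, we obtain
\begin{equation}\label{eq:B1}
\begin{gathered}
E=Y\mathcal R\ ,\qquad b=\Pi u+K\,DV^\circ-Yr\ ,\\
\mathcal J=|\det(\Sigma+D\G(u')\,\Co\,D\G(u)^*)|\,/\det\Sigma\ .
\end{gathered}
\end{equation}
Substitute $D\G\,\delta=r-r'-\mathcal R$ and $a/s=(1+a^2)/2$ into \eqref{eq:W}.
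Its first line becomes
$$V+\tfrac as\ip{DV}{\delta}-\tfrac12|\zeta|_\Sigma^2+\omega\ ,\qquad
\omega=\frac{|r|_\Sigma^2+|r'|_\Sigma^2-2\rho\ip{r}{r'}_\Sigma}{2s^2}\ .$$
As $h=D\G^*\Sigma^{-1}\zeta+aDV$, its second line becomes
$$\tfrac12|\zeta|_\Sigma^2-\tfrac12|\zeta-aD\G\,u|^2_\Gamma
+a\ip{DV}{Y\zeta+a\Pi u+\tfrac a2KDV}\ .$$
Therefore $W=W^\circ+\omega-\frac12\log\det\Sigma$, where
\begin{equation}\label{eq:B2}
\begin{aligned}
W^\circ={}&\big\{V^\circ+\tfrac as\ip{DV^\circ}{\delta}\big\}
-\tfrac12|\zeta-aD\G\,u|^2_\Gamma\\
&+a\ip{DV^\circ}{Y\zeta+a\Pi u+\tfrac a2KDV^\circ}\ .
\end{aligned}
\end{equation}
The term $\omega$ is symmetric in $(u,u')$, so $W^\circ$ can replace $W$ in
$\Delta H$. The families $\Gamma^{-1}$, $Y$, $\Pi$, $K$, $V^\circ$ are $3$-tame
on all of $\Theta$. Under Assumption~\ref{as:A} the same holds for $\Pi$, $K$,
$U$, because $DK[x]=-K\,DF[x]\,K$ and $DV[x]=\frac12\mathrm{tr}(K\,DF[x])$.

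\begin{lem}\label{lem:solve}
Under either assumption there is a bound $c_u=ce^{c|u|}\ge1$, independent of
$\eps$, with the following properties.
\begin{itemize}
\item[(a)] If $|x_0-u|\le1/(4c_u)$, then $\Lambda(u,v)$ is defined and
$|\Lambda(u,v)-u|\le2|x_0-u|$.
\item[(b)] If $|u'-u|\le1/(6\max\{c_u,c_{u'}\})$, then $(u,u')\in\mathcal A$.
\end{itemize}
Under the bounds of Theorem~\ref{th:mix}(iii), $c_u$ can be taken constant.
\end{lem}
\begin{proof}
Under Assumption~\ref{as:A},
\begin{equation}\label{eq:eA}
e(u,u')=\tfrac12\{F(u')-F(u)\}\delta-\tfrac14F^\sharp(u;\delta)\ .
\end{equation}
By \eqref{eq:eA} or \eqref{eq:B1}, $E(u,u)=0$ and
$\|D_2E(u,x)\|\le c_u|x-u|$ for $|x-u|\le1$. In case (a), the map
$x\mapsto x_0-E(u,x)$ is thus a $\frac12$-contraction of the closed ball of
radius $1/(2c_u)$ about $u$, and it sends $u$ to $x_0$. This proves (a).

For (b), take $v=\vel(u,u')$. Then
$|x_0-u|=|\delta+E(u,u')|\le\frac32|\delta|$, so (a) applies. The point $u'$ is
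a fixed point in the ball, so $\Lambda(u,v)=u'$. The same holds with $u$ and
$u'$ exchanged. Finally, $\Id-\Co D_2D_1\Dv=(\Id+\Co F)(\Id+D_2E)$ is
invertible.
\end{proof}

\section{The Lifted Posterior}\label{app:lift}

Let Assumption~\ref{as:B} hold. On $\hat\Hi=\Hi\times\mathbb R^m$ let
$\gamma=\mu_0\otimes\mathcal N(0,\Id)$, with covariance $\hat\Co$. For
$q=(u,\eta)$ put
$$\beta(q)=\G(u)+\Sigma^{1/2}\eta-y\ ,\qquad J=D\beta\ ,$$
so that $\M_\theta=\beta^{-1}(0)$ and $J\hat\Co J^*=\Gamma$. For
$\theta\in\Theta_+$ we identify $\Hi$ with $\M_\theta$ through
$u\mapsto(u,\Sigma^{-1/2}r)$, and so regard measures on $\Hi$ as measures on
$\hat\Hi$. Define
$$\bar Z=\frac{Z}{(2\pi)^{m/2}(\det\Sigma)^{1/2}}\ ,\qquad
\bar\mu=\bar Z\mu\ ,\qquad
\bar\nu=\frac{e^{-\omega}}{(2\pi s)^m\det\Sigma}\,\nu_0\ .$$
We use these as Gaussian surface measures, in the spirit of \cite{airault88}.
Let $\varphi$ be the standard normal density on $\mathbb R^m$, and let $f$ be
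continuous with at most exponential growth. The image of $f\gamma$ under
$\beta$ has the continuous density
$$p_f(z)=(\det\Sigma)^{-1/2}\int f(u,\eta_z)\,\varphi(\eta_z)\,\mu_0(du)\ ,
\qquad \eta_z=\Sigma^{-1/2}(z+r)\ ,$$
and $p_f(0)=\bar\mu(f)$. Similarly, let $\hat\nu$ be the law of
$(q,\rho q+s\tilde q)$ for independent $q,\tilde q\sim\gamma$, and let $f$ be
bounded and continuous on $\hat\Hi^2$. The image of $f\hat\nu$ under
$(\beta(q),\beta(q'))$ has a continuous density whose value at $0$ is
$\bar\nu(f)$.

Fix $\theta_*\in\Theta$ and $q_*\in\M_{\theta_*}$, with corresponding $J_*$ and
$\Gamma_*$. Put $T=\ker J_*$ and $B=\hat\Co J_*^*\Gamma_*^{-1/2}$. Each $q$
decomposes as $q=x+Bt$, with $x\in T$ and $t=\Gamma_*^{-1/2}J_*q$. This
decomposition is orthogonal in the Cameron-Martin space. Under $\gamma$, $t$ is
standard normal and independent of $x$, whose law $\gamma_T$ has full support
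in $T$. Let $\nu_T$ be the law of $(x,x')$ under $\hat\nu$.

\begin{lem}\label{lem:chart}
Every neighbourhood of $q_*=x_*+Bt_*$ contains a set $\Omega_*=O+BO'$, with
$O\subset T$ and $O'\subset\mathbb R^m$ open balls about $x_*$ and $t_*$, such
that the following holds for $\theta\in\Theta_+$ near $\theta_*$. The map
$q\mapsto x$ is a homeomorphism of $\M_\theta\cap\Omega_*$ onto $O$. In this
coordinate, $d\bar\mu/d\gamma_T$ on $O$ and $d\bar\nu/d\nu_T$ on $O\times O$
are bounded above and below by positive constants independent of $\theta$.
\end{lem}
\begin{proof}
At $(\theta_*,q_*)$ we have $\beta=0$ and $\partial_t\beta=\Gamma_*^{1/2}$.
Choose first the radius $r_*$ of $O'$, and then $O$ and the neighbourhood of
$\theta_*$, so that on the closure of $\Omega_*$
$$\|\Gamma_*^{-1/2}\partial_t\beta-\Id\|\le\tfrac12\ ,\qquad
|\Gamma_*^{-1/2}\beta(x+Bt_*)|\le r_*/4\ .$$
By the contraction principle, $t\mapsto\beta(x+Bt)$ is injective on $O'$. For
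$x\in O$ and $|z|_{\Gamma_*}<r_*/4$, the equation $\beta(x+Bt)=z$ has a
solution $t(x,z)\in O'$, continuous in $(x,z)$. Let $f$ be bounded, continuous
and zero outside $\Omega_*$. Changing variables from $t$ to $z$ gives
$$p_f(z)=\int_O\frac{f(x+Bt)\,\varphi(t)}{|\det\partial_t\beta(x+Bt)|}
\bigg|_{t=t(x,z)}\gamma_T(dx)$$
for almost every small $z$. Both sides are continuous, so this holds at $z=0$.
Hence
\begin{equation}\label{eq:dens}
\frac{d\bar\mu}{d\gamma_T}=\frac{\varphi(t)}{|\det\partial_t\beta(q)|}\ ,\qquad
\frac{d\bar\nu}{d\nu_T}=\frac{s^{-m}\varphi(t)\,\varphi((t'-\rho t)/s)}
{|\det\partial_t\beta(q)\,\det\partial_t\beta(q')|}\ ,
\end{equation}
where the second formula follows by the same argument for $\hat\nu$. Both
expressions are bounded above and below.
\end{proof}

\begin{lem}\label{lem:mom}
Uniformly in $\theta\in\Theta_+$, we have $1/c\le\bar Z\le c$, the measures
$\mu$ are tight on $\hat\Hi$, and $\int e^{l|q|}d\mu$ is bounded for every $l$.
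Moreover, if $\psi>0$ is $C^1$, with $\psi$ and $D\psi$ of at most exponential
growth, then for $k=m+1$
\begin{equation}\label{eq:trace}
\bar\mu(\psi^k)\le c\int e^{c|q|}\big(\psi^k+|\hat\Co D\psi|^k\big)\,d\gamma\ ,
\end{equation}
with $c$ independent of $\psi$.
\end{lem}
\begin{proof}
We use a standard argument from Malliavin calculus. Let $\xi_i$ be the $i$-th
column of $J^*\Gamma^{-1}$, so that $J\hat\Co\xi_i$ is the $i$-th unit vector.
Put $d_i=\ip{\xi_i}{q}-\mathrm{tr}(\hat\Co D\xi_i)$. Both $|\xi_i|$ and $|d_i|$
are at most $ce^{c|q|}$. For $f=\psi^k$ and $\chi\in C_c^\infty(\mathbb R^m)$,
Gaussian integration by parts gives
$$\int(\partial_i\chi)(\beta)\,f\,d\gamma=\int\chi(\beta)\,
\big\{d_i-k\psi^{-1}\ip{\hat\Co D\psi}{\xi_i}\big\}\,f\,d\gamma\ .$$
So the positive continuous function $p_f$ is weakly differentiable, and
$-\partial_ip_f/p_f$ is the conditional expectation of the braces given
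$\beta$, under $f\gamma$. By Jensen's inequality,
$$k^k\int|\partial_i(p_f^{1/k})|^k\,dz\le
\int\big|\psi d_i-k\ip{\hat\Co D\psi}{\xi_i}\big|^k\,d\gamma\ .$$
Also $\int p_f\,dz=\gamma(\psi^k)$. As $k>m$, Morrey's inequality gives
$p_f(0)\le c\|p_f^{1/k}\|^k_{W^{1,k}}$, which proves \eqref{eq:trace}.

Taking $\psi=1$ gives $\bar Z\le c$. Lemma~\ref{lem:chart} bounds $\bar Z$
below near each $\theta_*$, and $\Theta$ is compact. Taking
$\psi=\exp(l\sqrt{1+|q|^2})$ gives the moments. Finally let $Q_n$ project onto
the eigenvectors of $\hat\Co$ beyond the first $n$, and take
$\psi=(n^{-1}+|Q_nq|^2)^{1/2}$. Then $|\hat\Co D\psi|\le\|\hat\Co Q_n\|\to0$,
so $\sup_\theta\int|Q_nq|^kd\mu\to0$ by dominated convergence. Together with
the moment bound, this implies tightness.
\end{proof}

Under Assumption~\ref{as:A} we use the conventions $\hat\Hi=\M_\theta=T=\Hi$,
$\gamma_T=\mu_0$, $\Omega_*=O$, $\bar Z=Z$ and $\bar\nu=\nu_T=\nu_0$.
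Lemma~\ref{lem:chart} and the first sentence of Lemma~\ref{lem:mom} then follow
at once from $0\le\Phi\le ce^{c|u|}$.

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

We use the trace-class case of Ramer's formula \cite{ramer74}; see also
\cite[Chapter~3]{ustunel00}. Let $g:\Hi\to\Hi$ be $C^1$. Suppose that
$\mathcal T(w)=w+\Co g(w)$ is injective on a Borel set $A$, and that
$\Id+\Co Dg$ is invertible on $A$. Then, for Borel $f\ge0$,
\begin{equation}\label{eq:ramer}
\int_{\mathcal T(A)}f\,d\mu_0=\int_Af(\mathcal Tw)\,|\det(\Id+\Co Dg)|\,
e^{-\ip{g}{w}-\frac12\ip{g}{\Co g}}\,\mu_0(dw)\ .
\end{equation}

\begin{proof}
(i) We parametrize a step by its two positions. We claim that
\begin{equation}\label{eq:key}
\int_{\mathcal Z_1}f\,dS=\frac1Z\int_{\mathcal A}f(u,\vel(u,u'))\,
\mathcal J(u,u')\,e^{-W(u,u')}\,\nu_0(du,du')\ .
\end{equation}
Fix $u$. If $v\sim\mathcal N(0,K)$, then $p=(\Id+\Co F)v$ has law
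$\mathcal N(0,\Co+\Co F\Co)$. Its density with respect to $\mu_0$ is
$\exp\{-V+\frac12\ip{p}{F\Pi p}\}$. Write $u'=\rho u+sw$ and $d=\delta/s$, so
that $w=d+au$. By \eqref{eq:vel},
$$(\Id+\Co F)\,\vel(u,u')=w+\Co g\ ,\qquad g=Fd+h=-s^{-1}D_1\Dv+aDU\ .$$
The derivative of $g$ in $w$ is $-D_2D_1\Dv$. On the section of $\mathcal A$ at
$u$, the map $u'\mapsto\vel(u,u')$ has inverse $\Lambda(u,\cdot)$, and its image
is the section of $\mathcal Z_1$. So \eqref{eq:ramer} gives \eqref{eq:key} with
$W$ replaced by
\begin{equation}\label{eq:W2}
U+\ip{g}{w}+\tfrac12\ip{g}{\Co g}-\tfrac12\ip{p}{F\Pi p}\ ,\qquad p=w+\Co g\ .
\end{equation}
Put $x=au+\Co h$, so that $p=(\Id+\Co F)d+x$. On expanding, \eqref{eq:W2}
becomes
$$U+\tfrac12\ip{d}{Fd}+\ip{h}{d}+a\ip{h}{u}+\tfrac12\ip{h}{\Co h}
-\tfrac12\ip{x}{F\Pi x}\ .$$
This equals \eqref{eq:W}, because $\Id-\Co F\Pi=\Pi$. The claim is proved.

The set $\mathcal A$ and the measure $\nu_0$ are symmetric. So is $\mathcal J$,
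because $D_2D_1\Dv(u',u)=D_2D_1\Dv(u,u')^*$. Let $\iota(u,v)=(u,-v)$, which
preserves $S$. By \eqref{eq:step}, $\iota\Psi_\eps$ is the exchange of $u$ and
$u'$ in the parametrization \eqref{eq:key}. Hence it is an involution of
$\mathcal Z_1$, and
\begin{equation}\label{eq:push}
\int_{\mathcal Z_I}f(\Psi_\eps^Iz)\,e^{-\Delta H(z)}\,S(dz)
=\int_{\Psi_\eps^I(\mathcal Z_I)}f\,dS
\end{equation}
holds for $I=1$. Since $\Psi_\eps$ is injective and $\Delta H$ is additive along
a trajectory, induction gives \eqref{eq:push} for all $I$. This is (i).

\smallskip
(ii) In finite dimensions $|v|_K^2=|p|_\Co^2-\ip{p}{F\Pi p}$. By \eqref{eq:W2},
$$H(u,\vel(u,u'))=W(u,u')+\tfrac12|u|^2_\Co+\tfrac12|(u'-\rho u)/s|^2_\Co\ .$$
The sum of the last two terms is symmetric in $(u,u')$, and $H$ is even in $v$.
So each term of $\Delta H$ is the change of $H$ over one step.

\smallskip
(iii) From (i), $\Psi_\eps(\iota z_i)=\iota z_{i-1}$. Thus $\iota\Psi_\eps^I$ is
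an involution of $\mathcal Z_I$ that exchanges $u_0$ and $u_I$ and changes the
sign of $\Delta H$. By \eqref{eq:push}, for Borel $f\ge0$,
$$\int_{\mathcal Z_I}f(u_0,u_I)\,(1\wedge e^{-\Delta H})\,dS
=\int_{\mathcal Z_I}f(u_I,u_0)\,(1\wedge e^{\Delta H})\,e^{-\Delta H}\,dS\ .$$
As $(1\wedge e^{\Delta H})e^{-\Delta H}=1\wedge e^{-\Delta H}$, this is detailed
balance.

\smallskip
(iv) Let $\alpha(z)$ be the acceptance probability for $I=1$, set to zero off
$\mathcal Z_1$. Write $O(\eps^j)$ for a quantity bounded by
$ce^{c(|u|+|v|)}\eps^j$, with $c$ independent of $\theta$ and $\eps$. We first
show that
\begin{equation}\label{eq:one}
1-\alpha(u,v)=O(\eps^3)\ .
\end{equation}
We may assume $ce^{c(|u|+|v|)}\eps\le1$ for a large $c$, since otherwise there
is nothing to prove. By Lemma~\ref{lem:solve} the step then succeeds, with
$|\delta|\le1$ and $\delta=O(\eps)$. Write $[f]=f(u',u)-f(u,u')$. For any
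$3$-tame $f$, the trapezoidal rule gives
\begin{equation}\label{eq:trap}
f(u')-f(u)-\tfrac12\{Df(u)+Df(u')\}[\delta]=O(\eps^3)\ .
\end{equation}

Under Assumption~\ref{as:A}, call the three braces in \eqref{eq:W}
$W_1,W_2,W_3$. Since $a/s=\frac12+O(\eps^2)$, \eqref{eq:trap} gives
$[W_1]=O(\eps^3)$. By \eqref{eq:eA},
$W_2=\frac12\ip{\delta}{F(u')\delta}-\frac14\ip{\delta}{DF(u)[\delta]\,\delta}$.
Hence
$$[W_2]=-\tfrac12\big\langle\delta,\big(F(u')-F(u)
-\tfrac12\{DF(u)+DF(u')\}[\delta]\big)\delta\big\rangle=O(\eps^5)\ .$$
Again by \eqref{eq:eA}, $e=O(\eps^2)$ and $[e]=O(\eps^3)$. So the vector
$(h,au)$ is $O(\eps)$, and it changes by $O(\eps^2)$ when $u$ and $u'$ are
exchanged. The term $W_3$ is a quadratic form in this vector, with coefficients
that change by $O(\eps)$. Thus $[W_3]=O(\eps^3)$, and so $[W]=O(\eps^3)$.

Under Assumption~\ref{as:B} we use \eqref{eq:B2}. Its brace is treated like
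$W_1$. We have $\mathcal R=O(\eps^2)$, and \eqref{eq:trap} for $\G$ gives
$[\mathcal R]=O(\eps^3)$. So the vector $(\zeta,au,aDV^\circ)$ is $O(\eps)$ and
changes by $O(\eps^2)$. The rest of \eqref{eq:B2} is a quadratic form in this
vector with tame coefficients. Thus $[W]=[W^\circ]=O(\eps^3)$, and
\eqref{eq:one} holds in both cases.

Since $K\le\Co$, Jensen's inequality bounds the exponential moments of $|v|$ by
those under $\mu_0$. Lemma~\ref{lem:mom} and \eqref{eq:one} now give
$S(1-\alpha)\le c\,\eps^3$.

Put $\alpha_i=\alpha(z_0)\cdots\alpha(z_{i-1})$, with $\alpha_0=1$ and
$\alpha_i=0$ off $\mathcal Z_i$. On $\mathcal Z_i$ we have
$\alpha_i\le1\wedge e^{-\Delta H}$, where $\Delta H$ is taken over $i$ steps.
So \eqref{eq:push} gives
\begin{equation}\label{eq:sub}
\int\alpha_i\,f(z_i)\,dS\le S(f)\ ,\qquad f\ge0\ .
\end{equation}
The mean rejection probability is therefore at most
$$1-S(\alpha_I)=\sum_{i=0}^{I-1}\int\alpha_i\,\{1-\alpha(z_i)\}\,dS
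\le I\,S(1-\alpha)\le c\,I\eps^3\ .$$
\end{proof}

\section{Proof of Corollary~\ref{cor:flow}}\label{app:flow}

\begin{proof}
Fix $\theta\in\Theta_+$ and let $\mathcal V$ be the vector field in
\eqref{eq:flow}. It is Lipschitz on bounded sets and grows at most
exponentially, so $S(|\mathcal V|)<\infty$. Under either assumption,
$$e(u,u')=\tfrac12\big\{DF[\delta]\,\delta-\tfrac12F^\sharp(u;\delta)\big\}
+O(|\delta|^3)\ .$$
This follows from \eqref{eq:eA} in the first case. In the second, the braces
equal $D\G^*\Sigma^{-1}D^2\G[\delta,\delta]$. By \eqref{eq:step},
$\delta=\eps v+O(\eps^2)$ and
$$v-v'=s^{-1}\{E(u,u')+E(u',u)\}+a\{b(u)+b(u')\}\ .$$
So, on a bounded set and for small $\eps$, steps succeed and
$\Psi_\eps(z)=z+\eps\mathcal V(z)+O(\eps^2)$. By the discrete Gronwall
inequality, $z_i-z(i\eps)\to0$ uniformly on compact subintervals of the maximal
interval of existence $[0,t_{\max})$.

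Take $\eps=\tau/I$. Since $S(\alpha_I)\to1$, we have $\alpha_I\to1$ almost
surely along a subsequence. By \eqref{eq:sub} and $\alpha_I\le\alpha_i$,
$$\int\alpha_I\sum_{i<I}\eps\,|\mathcal V(z_i)|\,dS\le\tau\,S(|\mathcal V|)\ .$$
Fatou's lemma gives
$\int_0^{\tau\wedge t_{\max}}|\mathcal V(z(t))|\,dt<\infty$ almost surely. A
solution of finite length can be continued, so $t_{\max}>\tau$ almost surely.
For bounded continuous $f\ge0$, \eqref{eq:sub} then yields
$\int f(z(\tau))\,dS\le S(f)$. The law of $z(\tau)$ is thus dominated by $S$.
Both are probability measures, so they are equal.
\end{proof}

\section{Proof of Theorem~\ref{th:mix}}\label{app:mix}

In a chart, we compare the algorithm with pCN on the tangent space. We then
join finitely many charts to obtain a weak Poincar\'e inequality, in the sense
of \cite{rockner01,andrieu22}.

\begin{lem}\label{lem:pcn}
For an open ball $O\subset T$ and bounded Borel functions $f,g$,
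$$s^2\,\gamma_T(aO)\,\inf_{l\in\mathbb R}\int_O|f-l|^2\,d\gamma_T
\le\int_{O\times O}|f(x')-g(x)|^2\,d\nu_T\ .$$
\end{lem}
\begin{proof}
Condition $\nu_T$ on $O\times O$. We claim that
\begin{equation}\label{eq:corr}
\mathrm{Cov}(f(x'),g(x))^2\le\rho^2\,\Var f\,\Var g\ .
\end{equation}
First let $\dim T<\infty$. After a linear change of variables, $\gamma_T$ is
standard and $O$ is bounded and convex. Given $x$, the law of $x'$ is
$\mathcal N(\rho x,s^2\Id)$ conditioned on $O$. By the Brascamp-Lieb inequality
\cite{brascamp76}, a $1$-Lipschitz function has variance at most $s^2$ under
this law. The derivative of $\mathcal Qf(x)=\mathbb E[f(x')|x]$ in a direction
$\xi$ is $\rho s^{-2}\,\mathrm{Cov}(f(x'),\ip{\xi}{x'}\,|\,x)$. Hence
$\mathrm{Lip}(\mathcal Qf)\le\rho\,\mathrm{Lip}(f)$, and
$\|\mathcal Q^nf\|_{L^2}\le\rho^n\,\mathrm{Lip}(f)\,\mathrm{diam}(O)$ for
mean-zero Lipschitz $f$. These functions are dense among the mean-zero
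functions and $\mathcal Q$ is self-adjoint. By the spectral theorem,
$\mathcal Q$ has norm at most $\rho$ on mean-zero functions, which is
\eqref{eq:corr}.

In general, apply this to the cylinder over the projection of $O$ onto the
first $n$ eigenvectors of the covariance of $\gamma_T$. The indicators of these
cylinders converge to $\mathbf 1_O$ off the sphere $\partial O$, which is null
by Fubini's theorem. So \eqref{eq:corr} holds for bounded functions of finitely
many coordinates, and by density for all $f,g$.

From \eqref{eq:corr}, $\mathbb E|f(x')-g(x)|^2\ge(1-\rho^2)\Var f$. If $x\in O$
and $w\in aO$, then $\rho x+sw=\rho x+(1-\rho)w/a\in O$. So the marginals of
$\nu_T|_{O\times O}$ dominate $\gamma_T(aO)\,\gamma_T|_O$, and the lemma
follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mix}]
For $\Omega\subset\hat\Hi$, identified with a subset of $\Hi$ as in
\ref{app:lift}, put
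$$\mathcal E_\Omega(f,g)=\int_{\Omega\times\Omega}|f(u')-g(u)|^2\,
\mu(du)\,P(u,du')\ .$$

\emph{Step 1: one chart.} By \eqref{eq:key},
$$\mu(du)P(u,du')\ge\mathbb P[I=1]\,Z^{-1}\,\mathbf 1_{\mathcal A}\,\mathcal J\,
e^{-\max\{W(u,u'),W(u',u)\}}\,\nu_0(du,du')\ .$$
Under Assumption~\ref{as:B}, by \eqref{eq:B1} and \eqref{eq:B2}, the right side
is $\mathbb P[I=1]\,(2\pi)^{m/2}s^m$ times
\begin{equation}\label{eq:acc}
\bar Z^{-1}\,\mathbf 1_{\mathcal A}\,|\det(\Sigma+D\G(u')\Co D\G(u)^*)|\,
e^{-\max\{W^\circ(u,u'),W^\circ(u',u)\}}\,\bar\nu\ .
\end{equation}
Take $\Omega_*$ in Lemma~\ref{lem:chart} small and $\theta$ near $\theta_*$. By
Lemma~\ref{lem:solve}(b), all pairs in $\M_\theta\cap\Omega_*$ belong to
$\mathcal A$. By continuity, the determinant in \eqref{eq:acc} is at least
$\frac12\det\Gamma_*$ on these pairs, and $W^\circ$ is bounded. Under
Assumption~\ref{as:A} the same argument applies directly to $\mathcal J$ and
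$W$, since $\mathcal J(u,u)\ge1$. In both cases
$\bar\mu(du)P(u,du')\ge\bar\nu/c$ on $\Omega_*\times\Omega_*$.
Lemmas~\ref{lem:chart}, \ref{lem:mom} and \ref{lem:pcn} now give $c_*\ge1$ such
that, for $\theta\in\Theta_+$ near $\theta_*$,
\begin{equation}\label{eq:loc}
\mu(\Omega_*)\ge1/c_*\ ,\qquad
\inf_l\int_{\Omega_*}|f-l|^2\,d\mu\le c_*\,\mathcal E_{\Omega_*}(f,g)\ .
\end{equation}

\emph{Step 2: joining charts.} Suppose that $\Omega_1,\dots,\Omega_L$ satisfy
\eqref{eq:loc}, and that the graph joining $i$ and $j$ when
$\mu(\Omega_i\cap\Omega_j)\ge1/c_*$ is connected. Put
$\Omega=\bigcup_j\Omega_j$, and let $l_j$ be the mean of $f$ on $\Omega_j$. For
adjacent $i,j$, integration over $\Omega_i\cap\Omega_j$ gives
$|l_i-l_j|^2\le4c_*^2\mathcal E_\Omega(f,g)$. So
$|l_j-l_1|^2\le4L^2c_*^2\mathcal E_\Omega(f,g)$ for all $j$. Summing over $j$,
\begin{equation}\label{eq:glob}
\inf_l\int_\Omega|f-l|^2\,d\mu\le c_\Omega\,\mathcal E_\Omega(f,g)\ ,\qquad
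c_\Omega=10L^3c_*^2\ .
\end{equation}

By Lemma~\ref{lem:mom} there is a compact set $\mathcal K\subset\hat\Hi$ with
$\mu(\mathcal K)\ge1-\kappa$ for all $\theta\in\Theta_+$. Fix
$\theta_*\in\Theta$. The charts of Step 1 form an open cover of the connected
set $\M_{\theta_*}$. Any two of them are therefore linked by a finite chain of
charts in which consecutive members share a point of $\M_{\theta_*}$. Choose
finitely many charts covering $\mathcal K\cap\M_{\theta_*}$, and add chains
linking them. Each overlap in a chain contains a smaller chart, so its mass is
bounded below for $\theta$ near $\theta_*$. Hence \eqref{eq:glob} holds for the
union $\Omega$, with one constant for all these $\theta$.

Under Assumption~\ref{as:A}, $\mathcal K\subset\Omega$. Under
Assumption~\ref{as:B}, $\beta_{\theta_*}$ has no zero on the compact set
$\mathcal K\setminus\Omega$, so neither has $\beta_\theta$ for $\theta$ near
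$\theta_*$. In both cases $\mu(\Omega)\ge1-\kappa$. Finitely many such
neighbourhoods cover $\Theta$. So for every $\theta\in\Theta_+$ there is a set
$\Omega$ with $\mu(\Omega)\ge1-\kappa$ satisfying \eqref{eq:glob}, with
$c_\Omega$ independent of $\theta$.

\smallskip
\emph{Step 3: parts (i) and (ii).} Put $\lambda=1/(2c_\Omega)$, so that
$1-1/c_\Omega\le(1-\lambda)^2$. On $\Omega\times\Omega$ we have $P\le P_\Omega$.
Taking $g=P_\Omega f$ in \eqref{eq:glob} gives
$\Var f\le c_\Omega(\Var f-\Var P_\Omega f)$ under $\mu(\,\cdot\,|\,\Omega)$.
This proves (i).

For $0\le f\le1$, take $g=Pf$. The optimal $l$ lies in $[0,1]$, so
$$\Var_\mu f\le c_\Omega\,(\Var_\mu f-\Var_\mu Pf)+\kappa\ .$$
Applying this to $f,Pf,P^2f,\dots$ gives
$\Var_\mu P^nf\le(1-\lambda)^{2n}+\kappa$. The Cauchy-Schwarz inequality yields
(ii).

\smallskip
\emph{Step 4: part (iii).} We repeat Step 2 with quantitative bounds. Under the
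global bounds, the equation
$$dq/dt=-\hat\Co\,J(q)^*\,\Gamma(q)^{-1}\beta(q(0))$$
has a solution on $[0,1]$, and $\beta(q(t))=(1-t)\beta(q(0))$. The map
$\Upsilon:q(0)\mapsto q(1)$ is a continuous retraction of $\hat\Hi$ onto
$\M_\theta$. So $\M_\theta$ is non-empty and connected for all
$\theta\in\Theta$. Moreover,
\begin{equation}\label{eq:retr}
|\Upsilon q-q|_{\hat\Co}\le c\,|\beta(q)|\le c\,(1+|q|)\ .
\end{equation}

Fix $\theta\in\Theta_+$ and use charts with $\theta_*=\theta$. By the global
bounds, the smallness conditions in Lemma~\ref{lem:chart} and Step 1 can be met
with radii independent of $\theta$ and $q_*$. So there is a fixed $r_0>0$ such
that $\Omega_*$ contains the ball of radius $3r_0$ about $q_*$. The ball of
radius $r_0$ about $q_*$ in turn contains a smaller chart with fixed radii.

For $R\ge1$ let $\mathbb B_R=\{q:|q|_{\hat\Co}\le R\}$. The Cameron-Martin
formula gives
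\begin{equation}\label{eq:small}
\gamma\{q:|q-\xi|<l\}\ge e^{-R^2/2}\,\gamma\{q:|q|<l\}\ ,\qquad
\xi\in\mathbb B_R,\ l>0\ .
\end{equation}
Let $q_*\in\M_\theta\cap\mathbb B_R$. Then $x_*,ax_*\in\mathbb B_R$ and
$|t_*|\le R$. The projection $q\mapsto x$ has norm at most $c$, so
\eqref{eq:small} gives $\gamma_T(O),\gamma_T(aO)\ge e^{-cR^2}$. The densities
\eqref{eq:dens} lie between $e^{-cR^2}$ and $c$, and $|W^\circ|\le cR^2$ on the
chart. Thus \eqref{eq:loc} holds with $c_*=e^{cR^2}$, for both sizes of chart.

By \eqref{eq:retr}, $\Upsilon(\mathbb B_R)$ is a connected subset of
$\M_\theta\cap\mathbb B_{cR}$. Let $q_1,\dots,q_L$ be a maximal $r_0$-separated
subset of it. The balls of radius $r_0/2$ about these points are disjoint, so
\eqref{eq:small} gives $L\le e^{cR^2}$; this is the packing argument of
\cite{kuelbs93}. The open balls of radius $r_0$ cover $\Upsilon(\mathbb B_R)$,
so the graph joining $i$ and $j$ when $|q_i-q_j|<2r_0$ is connected. For such a
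pair, $\Omega_i\cap\Omega_j$ contains the smaller chart at $q_j$. Hence
\eqref{eq:glob} holds for $\Omega=\bigcup_j\Omega_j$, with
$c_\Omega\le e^{cR^2}$.

It remains to bound the mass outside $\Omega$. Let $d(q)$ be the distance from
$q$ to the compact convex set $\mathbb B_R$. If $q\in\M_\theta$ and
$|q-\xi|\le r_1$ for some $\xi\in\mathbb B_R$, then $|\beta(\xi)|\le cr_1$. By
\eqref{eq:retr}, $|q-\Upsilon\xi|\le cr_1\le r_0$ for a small fixed $r_1$. Thus
$\Omega$ contains $\M_\theta\cap\{d\le r_1\}$.

The function $(d-r_1/2)_+^2$ is the squared distance to a closed convex set, so
it is $C^1$. Apply \eqref{eq:trace} to $\psi=\{n^{-1}+(d-r_1/2)_+^2\}^{1/2}$
and let $n\to\infty$. This gives
$$\mu\{d>r_1\}\le c\int_{\{d>r_1/2\}}e^{c|q|}\,d\gamma
\le c\,\gamma\{d>r_1/2\}^{1/2}\le c\,e^{-R^2/8}\ .$$
The last step is Borell's inequality \cite{borell75},
$\gamma(A+\mathbb B_R)\ge\mathsf N(\mathsf N^{-1}(\gamma(A))+R)$, with
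$\mathsf N$ the standard normal distribution function and $A$ the ball of
radius $r_1/2$ about $0$.

Choosing $R^2=8\log(c/\kappa)$ gives $\mu(\Omega)\ge1-\kappa$ and
$\lambda\ge\kappa^{c_1}/c_1$ for a constant $c_1$. With $\kappa=n^{-1/(2c_1)}$
and $n\ge2$, the braces in (ii) are at most
$e^{-\sqrt n/c_1}+n^{-1/(4c_1)}$. This proves (iii).
\end{proof}

\end{document}
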